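\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Kissing numbers and the secrecy gain]{A note on kissing numbers, the secrecy gain and the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ernvall-Hyt\"onen proved that among even unimodular lattices of dimension $24m+8k$, $k\in\{0,1,2\}$, and minimal norm at least $2m$, fewer vectors of norm $2m$ mean a larger secrecy gain. Assuming the Belfiore--Sol\'e conjecture, she also found the difference of the inverse gains. We give a short proof of this theorem which uses only Poisson summation and the maximum modulus principle, and no structure theorem for modular forms. The method also gives her theorem on odd lattices, with a corrected constant in its conditional part.
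\end{abstract}

\maketitle

\section{Introduction}

The secrecy gain was introduced by Belfiore and Oggier \cite{BO} to compare lattices used as codes for the Gaussian wiretap channel. For a unimodular lattice $\Lambda\subset\mathbb{R}^n$ it is
\[
\chi_\Lambda=\max_{y>0}\Xi_\Lambda(y),\qquad\text{where}\quad
\Xi_\Lambda(y)=\frac{\Theta_{\mathbb{Z}^n}(iy)}{\Theta_\Lambda(iy)},\quad
\Theta_\Lambda(\tau)=\sum_{x\in\Lambda}e^{\pi i\|x\|^2\tau}.
\]
The conjecture of Belfiore and Sol\'e \cite{BS} asserts that $\chi_\Lambda=\Xi_\Lambda(1)$.

Lin and Oggier \cite{LO} showed that, for the non-extremal unimodular lattices of dimension $16\le n\le 23$ without unit vectors, $\chi_\Lambda^{-1}$ is an affine function of the kissing number with slope $2^{-12}$. Ernvall-Hyt\"onen \cite{EH} then obtained a counterpart for even unimodular lattices of large minimal norm, which is Theorem~\ref{even} below.

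Her proof has three steps. The structure theorem for modular forms expands each theta series as a polynomial in $E_4$ and $\Delta$. A triangular linear system shows how the coefficients depend on the number of short vectors. Finally, the method of \cite{EH0} turns the secrecy gain into an extremal problem for a polynomial on $(0,\frac14]$. The same proof appears in the expanded paper \cite{EH2}, and we know of no other. Recent comparisons of theta series \cite{Ko,SDS} also rely on such expansions.

We dispense with all three steps. One application of the maximum principle determines the difference of the two theta series, and both parts of the theorem can be read off from it. The only facts on theta functions that we quote are the transformation formulas \eqref{poisson}. In particular, we need no valence or dimension formula, no fundamental domain and no product expansion. Jacobi's quartic identity, which supplies the constant in the theorem, follows from the same argument.

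The ingredients are not new, and our contribution is the shorter route. Identity \eqref{diff} is implicit in \cite{EH}, and a two-term version is written out in \cite[proof of Theorem~3]{EH2}. The Lemma below is a classical vanishing criterion, usually deduced from the valence formula, and division by $\Delta$ is a standard device \cite[Chapter~VII]{Se}. The use of the maximum principle on $\im\tau\ge\frac12$ for forms of nonpositive weight is also known; we recall it from the library Mathlib \cite{ML}. For odd lattices we add the usual trick of multiplying a form by its conjugates, as in \cite{St}.

\section{Preliminaries}

The \emph{norm} of a vector $x$ is $\|x\|^2$; this is called the length in \cite{EH}. A lattice is \emph{unimodular} if it equals its dual. It is then \emph{even} if all its norms are even, and \emph{odd} otherwise. For $\im\tau>0$ write $q^s=e^{\pi is\tau}$ and
\[
\vartheta_2=\sum_{j\in\mathbb{Z}}q^{(j+1/2)^2},\qquad
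\vartheta_3=\sum_{j\in\mathbb{Z}}q^{j^2},\qquad
\vartheta_4=\sum_{j\in\mathbb{Z}}(-1)^jq^{j^2},
\]
so that $\Theta_{\mathbb{Z}^n}=\vartheta_3^n$. For a unimodular lattice $\Lambda\subset\mathbb{R}^n$, Poisson summation gives (see \cite[Chapter~4]{CS})
\begin{equation}\label{poisson}
\begin{aligned}
\Theta_\Lambda(-1/\tau)&=(\tau/i)^{n/2}\,\Theta_\Lambda(\tau),\\
(\vartheta_2,\vartheta_3,\vartheta_4)(-1/\tau)&=(\tau/i)^{1/2}\,(\vartheta_4,\vartheta_3,\vartheta_2)(\tau).
\end{aligned}
\end{equation}

The maximum defining $\chi_\Lambda$ is attained at some $y\ge1$. Indeed, $\Xi_\Lambda(1/y)=\Xi_\Lambda(y)$ by \eqref{poisson}. If $\Lambda\cong\mathbb{Z}^n$, then $\Xi_\Lambda$ is constant. Otherwise $\Lambda$ has fewer than $2n$ unit vectors, so $\Xi_\Lambda(y)$ tends to $1$ from above as $y\to\infty$.

By a \emph{form of weight $w$} we mean a power series $f$ in $q^2$, convergent for $|q|<1$, such that $f(-1/\tau)=\tau^wf(\tau)$. If $\Lambda$ is even unimodular and $8\mid n$, then $\Theta_\Lambda$ is a form of weight $n/2$. The substitution $q\mapsto-q$ permutes the power series $\vartheta_2^8,\vartheta_3^8,\vartheta_4^8$, and so does $\tau\mapsto-1/\tau$ up to the factor $\tau^4$. Hence
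\[
E_4=\tfrac12(\vartheta_2^8+\vartheta_3^8+\vartheta_4^8)=1+O(q^2),\qquad
\Delta=\tfrac1{256}\vartheta_2^8\vartheta_3^8\vartheta_4^8=q^2+O(q^4)
\]
are forms of weights $4$ and $12$.

The functions $\vartheta_j$, and so $\Delta$, have no zeros with $\im\tau\ge\frac12$. There $|q|\le e^{-\pi/2}<\frac13$, so each of $\vartheta_2/(2q^{1/4})$, $\vartheta_3$, $\vartheta_4$ differs from $1$ by at most $2|q|/(1-|q|)<1$.

\begin{lemma}
Let $r$ be a positive integer. If $f$ is a form of weight $w<12r$ and $f=O(q^{2r})$, then $f=0$.
\end{lemma}

\begin{proof}
The quotient $g=f/\Delta^r$ is a holomorphic function of $q^2$ on the disc $|q^2|\le e^{-\pi}$, which corresponds to $\im\tau\ge\frac12$. Its maximum modulus $M$ is attained on the boundary, hence at a point $\tau=x+\frac i2$ with $|x|\le\frac12$. Then $|\tau|<1$, so $\im(-1/\tau)=1/(2|\tau|^2)>\frac12$, and
\[
M=|g(\tau)|=|\tau|^{12r-w}\,|g(-1/\tau)|\le|\tau|^{12r-w}M.
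\]
Thus $M=0$.
\end{proof}

For example, $J=\vartheta_3^4-\vartheta_2^4-\vartheta_4^4$ is an odd power series in $q$, and $J(-1/\tau)=-\tau^2J(\tau)$. So $J^2=O(q^2)$ is a form of weight $4$, and the Lemma gives Jacobi's identity $J=0$. Since $\vartheta_2(i)=\vartheta_4(i)$ by \eqref{poisson}, we obtain
\begin{equation}\label{values}
\vartheta_2^4=\vartheta_4^4=\tfrac12\vartheta_3^4,\qquad
E_4=\tfrac34\vartheta_3^8,\qquad
\Delta=4^{-6}\vartheta_3^{24}\qquad\text{at }\tau=i.
\end{equation}

\section{Comparing secrecy gains by counting short vectors}

We begin with the main theorem of \cite{EH}, and then turn to lattices that need not be even.

\begin{theorem}\label{even}
Let $\Lambda$ and $\Lambda'$ be even unimodular lattices of dimension $n=24m+8k$, $k\in\{0,1,2\}$, both of minimal norm at least $2m$. Let $k_{2m}$ and $k'_{2m}$ be their numbers of vectors of norm $2m$. If $k_{2m}>k'_{2m}$, then $\chi_\Lambda<\chi_{\Lambda'}$. If both lattices satisfy the Belfiore--Sol\'e conjecture, then
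\[
\frac1{\chi_\Lambda}-\frac1{\chi_{\Lambda'}}=(k_{2m}-k'_{2m})\,\frac{3^k}{4^{6m+k}}.
\]
\end{theorem}

An even unimodular lattice of this dimension is \emph{extremal} if its minimal norm is $2m+2$. The case $k'_{2m}=0$ therefore gives the following.

\begin{corollary}
In dimension $24m+8k$, with $m\ge1$ and $k\in\{0,1,2\}$, an extremal even unimodular lattice has a strictly larger secrecy gain than every even unimodular lattice of minimal norm $2m$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{even}]
Put $c=k_{2m}-k'_{2m}$. Both $\Theta_\Lambda-\Theta_{\Lambda'}$ and $cE_4^k\Delta^m$ are forms of weight $12m+4k<12(m+1)$, and both are $cq^{2m}+O(q^{2m+2})$. By the Lemma with $r=m+1$,
\begin{equation}\label{diff}
\Theta_\Lambda-\Theta_{\Lambda'}=c\,E_4^k\Delta^m.
\end{equation}

Choose $y\ge1$ with $\Xi_\Lambda(y)=\chi_\Lambda$. The numbers $\vartheta_j(iy)$ are real and nonzero, so $E_4(iy)$ and $\Delta(iy)$ are positive. If $c>0$, then \eqref{diff} gives $\Theta_\Lambda(iy)>\Theta_{\Lambda'}(iy)$, whence
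\[
\chi_\Lambda=\Xi_\Lambda(y)<\Xi_{\Lambda'}(y)\le\chi_{\Lambda'}.
\]

If the conjecture holds for both lattices, then \eqref{diff} and \eqref{values} give
\[
\frac1{\chi_\Lambda}-\frac1{\chi_{\Lambda'}}
=\frac{\Theta_\Lambda(i)-\Theta_{\Lambda'}(i)}{\vartheta_3(i)^{24m+8k}}
=c\Bigl(\frac34\Bigr)^k4^{-6m}.\qedhere
\]
\end{proof}

The Lemma also yields the companion result. It applies in particular to two odd lattices of minimal norm $\lfloor n/8\rfloor$, the case considered in \cite[Theorem~3]{EH}.

\begin{theorem}\label{odd}
Let $\Lambda$ and $\Lambda'$ be unimodular lattices of dimension $n$ which have the same number of vectors of each norm less than $\mu=\lfloor n/8\rfloor$. Let $h$ and $h'$ be their numbers of vectors of norm $\mu$. If $h>h'$, then $\chi_\Lambda<\chi_{\Lambda'}$. If both lattices satisfy the Belfiore--Sol\'e conjecture, then
\[
\frac1{\chi_\Lambda}-\frac1{\chi_{\Lambda'}}=\frac{h-h'}{4^{3\mu}}.
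\]
\end{theorem}

The denominator is printed as $4^{5\mu}$ in \cite{EH}. The correct value $4^{3\mu}$ agrees, for $\mu=2$, with the slope $2^{-12}$ of Lin and Oggier.

\begin{proof}
Put $\Delta_8=\frac1{16}\vartheta_2^4\vartheta_4^4=q+O(q^2)$ and
\[
G=\Theta_\Lambda-\Theta_{\Lambda'}-(h-h')\,\vartheta_3^{n-8\mu}\Delta_8^\mu=O(q^{\mu+1}).
\]
We have $\Delta_8(iy)>0$ for $y\ge1$, and $\Delta_8(i)=4^{-3}\vartheta_3(i)^8$ by \eqref{values}. So both claims follow as in Theorem~\ref{even} once we show that $G=0$. Let
\[
A(\tau)=G(\tau)^8,\qquad B(\tau)=A(\tau+1),\qquad C(\tau)=\tau^{-4n}A(1-1/\tau).
\]
The function $A$ has period $2$, and $A(-1/\tau)=\tau^{4n}A(\tau)$ by \eqref{poisson}. Hence
\[
C(\tau+1)=(\tau+1)^{-4n}A\Bigl(\frac{\tau}{\tau+1}\Bigr)=\tau^{-4n}A(-1-1/\tau)=C(\tau).
\]
The definitions also give $B(-1/\tau)=\tau^{4n}C(\tau)$ and $C(-1/\tau)=\tau^{4n}B(\tau)$. Thus $f=ABC$ has period $1$, and $f(-1/\tau)=\tau^{12n}f(\tau)$.

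Taking absolute values term by term and using \eqref{poisson}, we find $\Theta_\Lambda(\sigma),\Theta_{\Lambda'}(\sigma)=O(t^{-n/2})$ and $\vartheta_j(\sigma)=O(t^{-1/2})$ for $t=\im\sigma\le1$. So $A(\sigma)=O(t^{-4n})$. Since $\im(1-1/\tau)=\im\tau/|\tau|^2$, the function $C$ is bounded for $|\re\tau|\le\frac12$, $\im\tau\ge1$.

Therefore $f$ is a form of weight $12n$, and $f=O(q^{16(\mu+1)})$. The Lemma with $r=8(\mu+1)>n$ gives $f=0$. One of the holomorphic factors $A,B,C$ then vanishes identically, and so $G=0$.
\end{proof}

\section{Equal kissing numbers in dimension 40}

The closing example of \cite{EH} now needs no computation of the gains. In dimension $40$ there are an odd unimodular lattice $\Lambda$ and an even unimodular lattice $\Lambda'$ with
\[
\Theta_\Lambda=1+39600q^4+2^{20}q^5+O(q^6),\qquad
\Theta_{\Lambda'}=1+39600q^4+O(q^6);
\]
see \cite{BBH} and \cite[Section~4]{EH}. Their minimal norms and kissing numbers coincide, but Theorem~\ref{odd} with $\mu=5$ shows unconditionally that $\chi_\Lambda<\chi_{\Lambda'}$.

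Both lattices satisfy the Belfiore--Sol\'e conjecture \cite{EH0,EH}, so their inverse gains differ by $2^{20}/4^{15}=4/4096$. This matches the values $301/4096$ and $297/4096$ computed in \cite{EH}.

\begin{thebibliography}{99}

\bibitem{BO} J.-C. Belfiore and F. Oggier, \emph{Secrecy gain: a wiretap lattice code design}, Proc. ISITA (2010), 174--178.

\bibitem{BS} J.-C. Belfiore and P. Sol\'e, \emph{Unimodular lattices for the Gaussian wiretap channel}, Proc. IEEE Information Theory Workshop (2010); arXiv:1007.0449.

\bibitem{BBH} S. Bouyuklieva, I. Bouyukliev and M. Harada, \emph{Some extremal self-dual codes and unimodular lattices in dimension 40}, arXiv:1111.2637.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.

\bibitem{EH0} A.-M. Ernvall-Hyt\"onen, \emph{On a conjecture by Belfiore and Sol\'e on some lattices}, IEEE Trans. Inform. Theory \textbf{58} (2012), 5950--5955.

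\bibitem{EH} A.-M. Ernvall-Hyt\"onen, \emph{A short note on the kissing number of the lattice in Gaussian wiretap coding}, arXiv:1209.3573.

\bibitem{EH2} A.-M. Ernvall-Hyt\"onen, \emph{Some results related to the conjecture by Belfiore and Sol\'e}, arXiv:1303.7460.

\bibitem{Ko} S. D. Kominers, \emph{A sharp reverse Minkowski inequality for the Gaussian mass of integral unimodular lattices through rank 32}, arXiv:2606.01347.

\bibitem{LO} F. Lin and F. Oggier, \emph{A classification of unimodular lattice wiretap codes in small dimensions}, arXiv:1201.3688.

\bibitem{ML} The mathlib Community, \emph{The Lean mathematical library}, section on modular forms of level one.

\bibitem{Se} J.-P. Serre, \emph{A Course in Arithmetic}, Springer, 1973.

\bibitem{SDS} M. Shi, X. Dai and P. Sol\'e, \emph{Gaussian mass inequalities for lattices}, arXiv:2611.19749.

\bibitem{St} J. Sturm, \emph{On the congruence of modular forms}, in: Number Theory (New York, 1984--1985), Lecture Notes in Math. 1240, Springer, 1987, 275--280.

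\end{thebibliography}

\end{document}
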